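# Sharp bounds on the efficiency loss of scenario decomposition in multistage stochastic vector quasi-variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Molho and Scopelliti gave multistage stochastic vector quasi-variational inequalities a basic form and a scenario-wise extensive form. For finitely many scenarios and convex constraints, we determine how far a solution of the second can be from solving the first. We do so even when the extensive form is strengthened to hold on every group of at most $k$ scenarios. With $P$ criteria, groups of size $P$ are exact. For $k<P$ and a variable ordering structure, the normalized efficiency loss can be arbitrarily close to its trivial bound $1$. The worst loss over constant ordering cones has order $\min\{1,\sqrt{\ln(P/k)/k}\}$ for all $1\le k\le P$. The Pareto cone attains this order when $k/P$ is bounded away from $1$, and always attains it up to a logarithmic factor. The examples also refute the sufficient condition proposed for passing from the extensive to the basic form. Their optimality rests on an approximate Carathéodory theorem in the maximum norm that remains sharp when the number of points approaches the dimension.

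**Keywords** Multistage stochastic vector variational inequality · Scenario decomposition · Nonanticipativity multiplier · Variable ordering structure · Approximate Carathéodory theorem

## 1 Introduction

Multistage stochastic variational inequalities were formulated by Rockafellar and Wets [20] in two ways. The basic form is one inequality in expectation over nonanticipative policies. The extensive form prices nonanticipativity by a multiplier and consists of one inequality per scenario. The two are equivalent under a constraint qualification, and decomposition methods rely on this fact; see, e.g., [19]. Molho and Scopelliti [15] extended both forms to $P$ criteria and variable ordering structures, with one multiplier shared by all criteria. They stated that an extensive solution satisfying a kernel condition solves the basic form, and they proposed extending scenario decomposition methods to the vector case.

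With several criteria, however, each scenario may justify its decision by a different trade-off. We show that the kernel condition does not prevent this, so Theorem 1 of [15] does not hold as stated. The aim of this paper is to find how much of its conclusion can be recovered. We impose the extensive form jointly on every group of at most $k$ scenarios, and we measure the improvement in expectation that may still be available.

Groups of scenarios are a classical source of bounds in scalar stochastic programming; see, e.g., [3, 13, 21]. Closer to our question is the optimality of allocations within groups of traders, where groups as large as the number of commodities suffice under suitable assumptions [6, 7, 12]. The exactness of groups of size $P$ is a fact of the same type. Our contribution concerns smaller groups. For variable ordering structures they give no guarantee. For constant cones we find the order of the worst loss for every $k$ and $P$.

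The latter problem leads to sparse approximation of convex combinations in $[-1,1]^P$. Sampling $k$ points gives error $O(\sqrt{\ln P/k})$ [1, 10]; for lower bounds, see, e.g., [8, 9]. Building on Spencer's theorem [22], Reis and Rothvoss [17] obtained $O(\sqrt{\ln(2P/k)/k})$. Sharp dimension-dependent estimates are available in the Euclidean norm [4, 23]. In the maximum norm, with $k=P-j\ge P/2$, the best bounds we know are $O(P^{-1/2})$ from [17] and $O(j/P)$, obtained by deleting the smallest weights in Carathéodory's theorem. We prove that the true order is $\sqrt j/P$, even if one arbitrary linear equation must be preserved exactly. For $j\approx\sqrt P$ this replaces $P^{-1/2}$ by $P^{-3/4}$. The additional equation lets us handle the multiplier, whose size is not controlled.

Section 2 collects the notation and the results that we quote. Section 3 introduces the extensive form of order $k$ and compares it with the basic form. The lower bounds are constructed in Sect. 4, and the matching upper bound is proved in Sect. 5. The last section states what remains open.

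## 2 Preliminary notions

We write $f\lesssim g$ if $f\le cg$ for an absolute constant $c$, and $f\asymp g$ if also $g\lesssim f$. We denote by $e_i$ the coordinate vectors, by $\mathbf 1$ the vector of ones, and by $\mathbf 1_J$ the indicator vector of a set $J$. Let $Q:=[-1,1]^P$, with $P\ge2$. Let $\Delta_n$ be the set of probability vectors in $\mathbb R^n$, and $\Delta_n^k$ the set of those with at most $k$ nonzero entries. An *ordering cone* is a closed convex cone $T\ne\mathbb R^P$ with nonempty interior.

We use the following known results.

- **(R1)** (Borsuk–Ulam) An odd continuous map from the unit sphere of an $m$-dimensional normed space to $\mathbb R^{m-1}$ has a zero.
- **(R2)** ([5], the case of cotype 2) There is an absolute $\alpha\in(0,1]$ with the following property. Every $q$-dimensional subspace of $(\mathbb R^n,\|\cdot\|_1)$ has a subspace of dimension at least $\alpha q$ on which $|h|\le\|h\|_1\le2|h|$ for some inner product norm $|\cdot|$.
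- **(R3)** ([17], Corollary 5) Let $X\subseteq Q$ and $1\le h\le P$. Every point of $\operatorname{conv}X$ is within distance $O(\sqrt{\ln(2P/h)/h})$, in $\|\cdot\|_\infty$, of an average of $h$ points of $X$, repetitions allowed.
- **(R4)** ([14], Theorem 10.2.4) For $\eta\in(0,1/2]$, some set of $O(n\eta^{-1}\ln\eta^{-1})$ points of $\{-1,1\}^n$ meets every closed half-space that contains at least $\eta2^n$ points of $\{-1,1\}^n$.
- **(R5)** (see, e.g., [2]) If $\zeta$ is uniform on the Euclidean unit sphere of $\mathbb R^d$, then $\Pr(|\zeta_1|>t)\le2e^{-dt^2/2}$ for all $t>0$.

### 2.1 The multistage framework

We follow [15]. The set $\Omega$ of scenarios is finite, with probabilities $\pi(\omega)>0$. The space $\mathcal L_G$ of policies $x:\Omega\to\mathbb R^G$ has the inner product $\sum_\omega\pi(\omega)\langle x(\omega),y(\omega)\rangle$. The subspace $\mathcal N_G$ consists of the policies whose component at each stage depends only on the information available at that stage, and $\mathcal M_G:=\mathcal N_G^\perp$.

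A problem has the following data.

- **Constraints.** The sets $S(\omega,u)\subseteq\mathbb R^G$ are assumed throughout to be closed and convex. We put $\mathcal S(\bar x):=\{x: x(\omega)\in S(\omega,\bar x(\omega))\ \forall\omega\}$ and $\mathcal S_{\mathcal N}(\bar x):=\mathcal S(\bar x)\cap\mathcal N_G$.
- **Operator.** Each $\varphi\in\Phi(\bar x)$ is a family of $P\times G$ matrices $\varphi(\omega)$.
- **Ordering.** Each $u\in\mathbb R^G$ has an ordering cone $C(u)$. As in [15], the expected cone $\mathcal D(\mathcal C(x))=\sum_\omega C(x(\omega))$ is also required to be an ordering cone.

Assumptions A of [15] require that $\operatorname{int}\mathcal D(\mathcal C)$ have open lower sections, and that $\mathcal D(\mathcal C)$ and the complement of its interior be cosmically upper continuous. They hold whenever $\mathcal D(\mathcal C)$ has a closed graph and $\operatorname{int}\mathcal D(\mathcal C)$ has an open graph.

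Given $\bar x\in\mathcal S_{\mathcal N}(\bar x)$, $\varphi\in\Phi(\bar x)$ and $\bar\rho\in\mathcal M_G$, we write
$$a_x(\omega):=\varphi(\omega)\big(x(\omega)-\bar x(\omega)\big)\in\mathbb R^P,\qquad r_x(\omega):=\langle\bar\rho(\omega),x(\omega)-\bar x(\omega)\rangle\in\mathbb R .$$
By orthogonality,
$$\sum_{\omega}\pi(\omega)r_x(\omega)=0\qquad\forall x\in\mathcal N_G. \tag{1}$$
If $x\in\mathcal S(\bar x)$ and $t_\omega\in[0,1]$, then the policy $\omega\mapsto\bar x(\omega)+t_\omega(x(\omega)-\bar x(\omega))$ belongs to $\mathcal S(\bar x)$. We call it the *rescaling* of $x$ by $(t_\omega)$. It multiplies $a_x(\omega)$ and $r_x(\omega)$ by $t_\omega$.

## 3 Extensive forms of higher order

**Definition 1** Let $\bar x\in\mathcal S_{\mathcal N}(\bar x)$ and $\varphi\in\Phi(\bar x)$. The pair $(\bar x,\varphi)$ solves the *basic form* if
$$\sum_{\omega\in\Omega}\pi(\omega)a_x(\omega)\notin-\operatorname{int}\mathcal D(\mathcal C(\bar x))\qquad\forall x\in\mathcal S_{\mathcal N}(\bar x). \tag{2}$$
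It solves the *extensive form of order $k$* if there is $\bar\rho\in\mathcal M_G$ such that, for every $A\subseteq\Omega$ with $1\le|A|\le k$,
$$\sum_{\omega\in A}\pi(\omega)\big(a_x(\omega)+r_x(\omega)\mathbf 1\big)\notin-\operatorname{int}\sum_{\omega\in A}C(\bar x(\omega))\qquad\forall x\in\mathcal S(\bar x). \tag{3}$$

Problem (2) and problem (3) with $k=1$ are Definitions 4 and 5 of [15]. The *kernel condition* in Theorem 1 of [15] reads as follows: if $x\in\mathcal S(\bar x)$ and $a_x+r_x\mathbf 1$ has expectation zero, then $a_x(\omega)+r_x(\omega)\mathbf 1\in C(\bar x(\omega))$ for all $\omega$.

**Proposition 1** *The following statements hold.*

(i) *Let $(\bar x,\varphi)$ solve (2), with $\mathbf 1\in\operatorname{int}\mathcal D(\mathcal C(\bar x))$. Suppose that the sets $S(\omega,\bar x(\omega))$ are polyhedral, or that some policy in $\mathcal N_G$ takes its values in their relative interiors. Then $(\bar x,\varphi)$ solves the extensive form of every order.*

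(ii) *Every solution of the extensive form of order $P$ solves (2).*

*Proof* (i) Separation gives $\lambda\neq0$ that is nonnegative on $\mathcal D(\mathcal C(\bar x))$ and on all the sums in (2). We normalize it so that $\langle\lambda,\mathbf 1\rangle=1$. Then $\bar x$ solves the scalar basic form with operator $\varphi^{\top}\lambda$. Under either qualification, Theorem 3.2 of [20] provides $\bar\rho\in\mathcal M_G$ with $\langle\lambda,a_x(\omega)\rangle+r_x(\omega)\ge0$ for all $\omega$ and all $x\in\mathcal S(\bar x)$. Thus $\lambda$ is nonnegative on the sum in (3) and negative on the excluded set.

(ii) Suppose that $x$ violates (2), and put $z_\omega:=\pi(\omega)(a_x(\omega)+r_x(\omega)\mathbf 1)$. The interior of the sum of our cones is the sum of their interiors ([18], Corollary 6.6.2). By (1), there are therefore $d_\omega\in\operatorname{int}C(\bar x(\omega))$ with $\sum_\omega(z_\omega+d_\omega)=0$.

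The polytope $\Pi(t):=\operatorname{conv}\{tz_\omega+d_\omega:\omega\in\Omega\}$ contains $0$ for $t=1$. It does not for $t=0$, since $\Pi(0)\subseteq\operatorname{int}\mathcal D(\mathcal C(\bar x))$. At the least $t\in(0,1]$ with $0\in\Pi(t)$, the origin is not an interior point, so it lies in a face of dimension at most $P-1$. Carathéodory's theorem gives a set $A$ with $|A|\le P$ and numbers $\theta_\omega\in(0,1]$ such that
$$\sum_{\omega\in A}t\theta_\omega z_\omega=-\sum_{\omega\in A}\theta_\omega d_\omega .$$
Rescaling $x$ by $t\theta_\omega$ on $A$ and by $0$ elsewhere contradicts (3). □

The next example is the model for our constructions with a constant cone.

**Example 1** Let $z_1,\dots,z_n\in Q$ and let $T$ be an ordering cone. Consider two stages and $n$ equally likely scenarios, revealed at the second stage. Put
$$S(\omega_i,\cdot):=\{0\}\times[0,1],\qquad\varphi(\omega_i)(x_0,x_1):=-x_1z_i,\qquad\Phi\equiv\{\varphi\},\qquad C\equiv T .$$
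Every feasible policy is nonanticipative. Take $\bar x=0$ and $\bar\rho=0$. Then (3) holds exactly when no nonnegative combination of at most $k$ of the $z_i$ lies in $\operatorname{int}T$. If some linear functional is positive on every $z_i$, then $a_x$ has expectation zero only for $x=0$, so the kernel condition holds.

In particular, let $n=P$, $z_i=e_i$ and $T=\mathbb R^P_+$. The extensive form of order $P-1$ and the kernel condition both hold. Nevertheless (2) fails, since $x_1\equiv1$ gives the expectation $-\mathbf 1/P$.

**Remark 1** Already for $P=2$, this contradicts Theorem 1 of [15]. The converse part of Lemma 1 there uses an element of $\ker\mathcal D$ that need not belong to the set $\widetilde{\mathcal A}$.

Example 1 of [15] is presented as a basic solution that is not an extensive solution, but it does not conflict with Proposition 1(i). With $\bar\rho(\omega_1)=(1,0)$ and $\bar\rho(\omega_2)=(-1,0)$, the first criterion in that example equals $x_1(\omega)\ge0$ in both scenarios, so the extensive form does hold.

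We now quantify the failure of (2).

**Definition 2** The *efficiency loss* of $(\bar x,\varphi)$ is
$$\ell(\bar x,\varphi):=\sup\Big\{\varepsilon\ge0:\ \sum_\omega\pi(\omega)a_x(\omega)+\varepsilon Q\subseteq-\mathcal D(\mathcal C(\bar x))\ \text{ for some }x\in\mathcal S_{\mathcal N}(\bar x)\Big\}.$$
The pair is *normalized* if $a_x(\omega)\in Q$ for all $\omega$ and all $x\in\mathcal S(\bar x)$. For an ordering cone $T$, let $\gamma_T(k,P)$ be the supremum of the loss over all normalized solutions of order $k$ of all problems with $C\equiv T$.

The loss is zero if and only if (2) holds, and it is at most $1$ for a normalized pair. For $T=\mathbb R^P_+$, it is the largest amount by which all expected criteria can be improved together. Equivalently, it is the negative of the optimal value of the scalarized problem (19) in [15], with $\hat e=\mathbf 1$. We impose no bound on the multiplier, the number of stages or the number of scenarios.

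## 4 Lower bounds

### 4.1 Variable ordering structures

**Theorem 1** *Let $k<P$ and $\varepsilon<1$. Some two-stage problem has a normalized solution of order $k$ that satisfies the kernel condition and has loss greater than $\varepsilon$. The problem has a constant operator and satisfies Assumptions A. Its cones are pointed and polyhedral and contain $\mathbb R^P_+$.*

*Proof* For $b\in\mathbb R_+^{P-1}$, let
$$T(b):=\mathbb R^P_++\sum_{p<P}\mathbb R_+(e_P-b_pe_p).$$
Then $T(b)+T(b')=T(b\vee b')$, where $\vee$ is the coordinatewise maximum.

If $\|b\|_\infty\le R$, the functional $(1,\dots,1,1+R)$ is at least $1$ on every generator of $T(b)$. Hence $T(b)$ is pointed. For the same reason, the coefficients representing a convergent sequence of points stay bounded, so $b\mapsto T(b)$ has a closed graph. An interior point is a strictly positive combination of the generators, which span $\mathbb R^P$. This persists under small changes of the point and of $b$, so $b\mapsto\operatorname{int}T(b)$ has an open graph.

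Let the decision be $(x_0,u)\in\mathbb R\times\mathbb R^P$, with $u$ chosen after the scenario is revealed. Fix $L>0$ and put
$$C(x_0,u):=T(L|u_1|,\dots,L|u_{P-1}|),\qquad \varphi(\omega)(x_0,u):=-u_Pe_P .$$
By the preceding paragraph, Assumptions A hold. Take $N\ge P$ equally likely scenarios. For $i<P$, the only feasible decision in $\omega_i$ is $\bar x(\omega_i):=(0,e_i)$. For $i\ge P$, the feasible set is $\{0\}\times[0,1]e_P$, and $\bar x(\omega_i):=0$. Let $\bar\rho=0$. The pair is normalized. Each $a_x(\omega)$ is a nonpositive multiple of $e_P$, so the kernel condition holds.

Let $|A|\le P-1$. If $A\subseteq\{\omega_1,\dots,\omega_{P-1}\}$, the sum in (3) is zero. Otherwise $A$ omits some $\omega_p$ with $p<P$. The $p$-th coordinate is then positive on the interior of the cone of $A$, and it vanishes on the sum in (3). In both cases (3) holds.

Finally, $\mathcal D(\mathcal C(\bar x))=T(L\mathbf 1)$ contains every $z$ with $Lz_P\ge\sum_{p<P}|z_p|$. Choosing $u=e_P$ in every $\omega_i$ with $i\ge P$ gives
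$$\ell(\bar x,\varphi)\ge\frac{1-(P-1)/N}{1+(P-1)/L},$$
which tends to $1$ as $N,L\to\infty$. □

### 4.2 Constant ordering cones

From now on, we put
$$\psi(k,P):=\min\Big\{1,\sqrt{\tfrac{\ln(P/k)}{k}}\Big\},\qquad T_*:=\Big\{z\in\mathbb R^P:\max_pz_p\le3\min_pz_p\Big\}.$$
The ordering cone $T_*$ satisfies $\mathbf 1+\frac12Q\subseteq T_*\subseteq\mathbb R^P_+$. From $1-k/P\le\ln(P/k)\le P/k-1$ we obtain
$$\frac{\sqrt{P-k}}{P}\le\psi(k,P)\le\frac{\sqrt{P-k}}{k}. \tag{4}$$

**Lemma 1** *Let $T\supseteq T_*$ be an ordering cone and let $0<v\le1\le\kappa$. Let $M$ be a $P\times n$ matrix with entries in $[-\kappa,\kappa]$ such that $M\mathbf 1=0$ and $0$ is in the convex hull of its rows. If*
$$Mw+v\mathbf 1\notin\operatorname{int}T\qquad\forall w\in\Delta_n^k, \tag{5}$$
*then $\gamma_T(k,P)\ge v/(4\kappa)$. This is witnessed by a problem as in Example 1 that satisfies the kernel condition.*

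*Proof* Take $z_i:=(Me_i+v\mathbf 1)/(2\kappa)\in Q$. Condition (5) gives (3). If $\lambda\in\Delta_P$ satisfies $\lambda^\top M=0$, then $\langle\lambda,z_i\rangle>0$ for all $i$, which gives the kernel condition. The average of the $z_i$ is $v\mathbf 1/(2\kappa)$, and $\mathbf 1+\frac12Q\subseteq T$, so the loss is at least $v/(4\kappa)$. □

For small groups we use sign matrices. The underlying geometric fact is known for random signs [11]; see also [9]. We include a short derivation.

**Lemma 2** *There is an absolute constant $c_0$ such that $\gamma_T(k,P)\gtrsim\psi(k,P)$ whenever $P\ge c_0k$ and $T_*\subseteq T\subseteq\mathbb R^P_+$.*

*Proof* Let $n:=2k$, let $1\le s\le k$ be an integer, and put $v:=\frac14\sqrt{s/k}$. Split $\{1,\dots,n\}$ into $s$ blocks of size at most $4k/s$.

Fix $u\in\mathbb R^n$ and let $b$ be uniform on $\{-1,1\}^n$. For a block $R$, the variable $X:=\sum_{i\in R}b_iu_i$ is symmetric and $\mathbb EX^4\le3\|u_R\|_2^4$. By the Paley–Zygmund inequality, $X\ge\frac12\|u_R\|_2$ with probability at least $3/32$. The blocks are independent, so with probability at least $(3/32)^s$,
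$$\langle b,u\rangle\ge\tfrac12\sum_R\|u_R\|_2\ge v\|u\|_1 . \tag{6}$$
By (R4), there is a set of at most $cke^{3s}$ sign vectors, with $c$ absolute, that contains for every $u$ some $b$ with $\langle b,u\rangle\ge v\|u\|_1$.

Put $c_0:=\max\{e^6,c^2\}$ and $s:=\min\{k,\lfloor\frac16\ln(P/k)\rfloor\}$. Then $s\ge1$, $cke^{3s}\le P$ and $v\ge\psi(k,P)/14$. List the sign vectors as $b^1,\dots,b^P$, with repetitions if needed. Their convex hull contains $0$, since no $u$ is negative on all of them.

Let $M$ have the rows $b^p-n^{-1}\langle b^p,\mathbf 1\rangle\mathbf 1$. Its entries lie in $[-2,2]$, $M\mathbf 1=0$, and $0$ is in the convex hull of its rows. For $w\in\Delta_n^k$, the vector $u:=\mathbf 1/n-w$ has sum zero and at least $n/2$ entries equal to $1/n$. Thus $\|u\|_1\ge1$, and for some $p$ we have $(Mw)_p=-\langle b^p,u\rangle\le-v$. This proves (5), and Lemma 1 applies. □

For large groups we use $n\times n$ matrices $M_0$, with $n\ge2$, such that
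$$M_0\mathbf 1=M_0^\top\mathbf 1=0,\qquad M_0^\top M_0=(n+1)\big(I-\mathbf 1\mathbf 1^\top/n\big). \tag{7}$$
One such matrix has entries in $[-2,2]$. Indeed, the Hartley matrix
$$H:=\Big(\cos\tfrac{2\pi pi}{n+1}+\sin\tfrac{2\pi pi}{n+1}\Big)_{p,i=0}^n$$
is symmetric, satisfies $H^2=(n+1)I$, and has an initial row of ones. Deleting the initial row and column leaves $H_0$ with $H_0\mathbf 1=-\mathbf 1$ and $H_0^2=(n+1)I-\mathbf 1\mathbf 1^\top$. Hence $H^{(n)}:=H_0+\mathbf 1\mathbf 1^\top/n$ satisfies (7).

**Theorem 2** *For all $1\le k<P$,*
$$\gamma_{T_*}(k,P)\gtrsim\psi(k,P),\qquad \gamma_{\mathbb R^P_+}(k,P)\gtrsim\psi(k,P)\,\max\Big\{\sqrt{1-\tfrac kP},\ \frac1{\ln(2P)}\Big\}.$$
*Both bounds are witnessed by problems as in Example 1 that satisfy the kernel condition.*

*Proof* By Lemma 2 we may assume $P<c_0k$. With $j:=P-k$, (4) then gives $\psi(k,P)\asymp\sqrt j/P$.

(i) *The cone $T_*$.* Take $M:=H^{(P)}$ and $v:=\sqrt{1/k-1/P}\ge\sqrt j/P$. For $w\in\Delta_P^k$, the coordinates of $z:=Mw+v\mathbf 1$ have mean $v$. By (7), their variance is
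$$\frac{P+1}{P}\Big(\|w\|_2^2-\frac1P\Big)>v^2 .$$
If $z\in T_*$, its coordinates lie in $[\mu,3\mu]$, where $0\le\mu:=\min_pz_p\le v$. Their variance is then at most $\mu^2\le v^2$, a contradiction. So (5) holds, and Lemma 1 gives $\gamma_{T_*}(k,P)\ge v/8$.

(ii) *The Pareto cone.* For $j=1$, Example 1 has loss $1/P$. Let $j\ge2$, and put $m:=\lfloor j/2\rfloor$ and $n:=P-m$, so that $n-k\ge m$. Split $\{1,\dots,n\}$ into nonempty blocks $R_1,\dots,R_m$ of size at most $2n/m$. Let $\kappa,\beta\ge1$, and suppose that $M_0$ satisfies (7), has entries in $[-\kappa,\kappa]$, and obeys
$$\sum_{l=1}^m\max_{p\in R_l}|(M_0\mathbf 1_J)_p|\le m\beta\qquad\text{whenever }|J|=m. \tag{8}$$
Form a $P\times n$ matrix $M$ by appending to $M_0$, for each $l$, the negative of the average of the rows in $R_l$. Put $v:=m/(6n\beta)$.

Suppose that $w\in\Delta_n^k$ violates (5), and let $y:=M_0w$. Then $y_p>-v$ for all $p$, and the average of $y$ on each block is less than $v$. Hence
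$$\sum_{p\in R_l}|y_p|\le\sum_{p\in R_l}(y_p+2v)\le\frac{6vn}m .$$
Let $J$ consist of $m$ indices at which $w$ vanishes. By (7) and (8),
$$m<\frac{(n+1)m}{n}=|\langle y,M_0\mathbf 1_J\rangle|\le6vn\beta=m,$$
which is impossible. Lemma 1 therefore gives
$$\gamma_{\mathbb R^P_+}(k,P)\ge\frac{m}{24\,n\beta\kappa}. \tag{9}$$

We use (9) twice. For $M_0=H^{(n)}$ we have $\kappa=2$, and the Cauchy–Schwarz inequality gives (8) with $\beta=\sqrt{n+1}$. The resulting bound has order $j/P^{3/2}=(\sqrt j/P)\sqrt{1-k/P}$.

Next, let $O$ be a uniformly random orthogonal map of $\mathbf 1^\perp$, extended by $O\mathbf 1=0$. Then $M_0:=\sqrt{n+1}\,O$ satisfies (7). By (R5), for fixed $f,g\in\mathbb R^n$,
$$\Pr\big(|\langle f,M_0g\rangle|>t\|f\|_2\|g\|_2\big)\le2e^{-t^2/6}.$$
Apply this with $t=\kappa:=5\sqrt{\ln(2n)}$ to the $n^2$ pairs of coordinate vectors. Apply it also with $t=\beta:=5\sqrt{m\ln(2n)}$ to the pairs $(f,\mathbf 1_J)$, where $|J|=m$ and $f$ has exactly one nonzero entry, equal to $\pm1$, in each block. There are at most $(2n)^{2m}$ pairs of the second kind. For each kind, the total failure probability is less than $1/2$. So some $M_0$ has entries in $[-\kappa,\kappa]$ and satisfies (8), and (9) gives a bound of order $\sqrt j/(P\ln(2P))$. □

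## 5 A matching upper bound

The main step is to remove $j$ points from a convex combination at a cost proportional to $\sqrt j$. We first construct an odd family of inexpensive perturbations of the weights. We then select one that annihilates many weights, using the Borsuk–Ulam theorem in the manner familiar from the theory of widths; see, e.g., [16].

**Lemma 3** *Let $\alpha$ be as in (R2), and let $j$ be an integer with $1\le j\le\alpha n/18$. Let $B$ be an $n\times n$ matrix with entries in $[-1,1]$, and let $\pi\in\Delta_n$ and $r\in\mathbb R^n$. Then there is $w\in\Delta_n^{n-j}$ such that*
$$\langle r,w\rangle=\langle r,\pi\rangle,\qquad\|B(w-\pi)\|_\infty\le\frac{52}{\alpha}\,\frac{\sqrt j}{n}.$$

*Proof* Since $\Delta_n^{n-j}$ is compact, we may assume by approximation that $B$ is invertible and that all $\pi_i>0$. Put
$$V:=(B^{\top})^{-1},\qquad m:=2j+2,\qquad q:=\lceil2m/\alpha\rceil\le9j/\alpha\le n/2 .$$
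Let $J$ index the $q$ smallest weights, so that $\pi_i\le2/n$ for $i\in J$. Let $\mathbb R^J$ denote the space of vectors supported on $J$.

*Step 1: a subspace on which $V$ is bounded below.* Apply (R2) to $V(\mathbb R^J)$. We obtain a $2m$-dimensional subspace $F_0\subseteq\mathbb R^J$ with an inner product norm satisfying $|f|\le\|Vf\|_1\le2|f|$. Choose a basis $f^1,\dots,f^{2m}$ of $F_0$ that is orthonormal for $|\cdot|$ and orthogonal for the standard inner product.

Since $f=B^\top Vf$, every $f\in F_0$ satisfies $\|f\|_\infty\le\|Vf\|_1\le2|f|$. Each coordinate functional thus has norm at most $2$ on $(F_0,|\cdot|)$, that is, $\sum_l(f^l_i)^2\le4$. Summing over $i\in J$ gives $\sum_l\|f^l\|_2^2\le4q$.

The $m$ shortest basis vectors therefore satisfy $\|f^l\|_2^2\le4q/m\le18/\alpha$. Let $F$ be their span. By orthogonality in both inner products,
$$\|f\|_1\le\sqrt q\,\|f\|_2\le\sqrt{\frac{18q}{\alpha}}\;|f|\le\frac{13\sqrt j}{\alpha}\,\|Vf\|_1\qquad\forall f\in F. \tag{10}$$

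*Step 2: an odd family of perturbations.* Let $\Sigma:=\{f\in F:\|Vf\|_1=1\}$. For $f\in\Sigma$, define $y(f)$ by truncating each coordinate of $2nVf$ to $[-1,1]$. The coordinates of $Vf$ with modulus below $1/(2n)$ contribute at most $1/2$ to $\|Vf\|_1$. Hence $g(f):=B^{-1}y(f)$ satisfies
$$\langle g(f),f\rangle=\langle y(f),Vf\rangle\ge\tfrac12 .$$
Since $f$ is supported on $J$, (10) gives $\max_{i\in J}|g_i(f)|\ge\alpha/(26\sqrt j)$. Therefore
$$\nu(f):=\max_{1\le i\le n}\frac{|g_i(f)|}{\pi_i}\ge\frac{\alpha n}{52\sqrt j}.$$
The map $u(f):=g(f)/\nu(f)$ is odd and continuous on $\Sigma$, and
$$\max_i\frac{|u_i(f)|}{\pi_i}=1,\qquad\|Bu(f)\|_\infty\le\frac{52\sqrt j}{\alpha n}. \tag{11}$$

*Step 3: selection.* Put $t_i:=u_i(f)/\pi_i$, and let $\tau$ be the $2j$-th largest of the numbers $|t_i|$. Define
$$\sigma_i(f):=\operatorname{sign}(t_i)\max\{|t_i|-\tau,0\}.$$
The map $\sigma$ is odd and continuous, and $\sigma(f)$ has at most $2j-1$ nonzero entries. By (R1), some $f\in\Sigma$ solves the $2j+1=m-1$ equations
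$$\langle r,u(f)\rangle=0,\qquad\langle\mathbf 1,u(f)\rangle=0,\qquad\sum_{i=1}^ni^{\,l}\sigma_i(f)=0\quad(l=0,\dots,2j-2).$$
Any $2j-1$ columns of the Vandermonde matrix $(i^{\,l})$ are linearly independent, so $\sigma(f)=0$. By (11) this means $\tau=1$, that is, $|u_i(f)|=\pi_i$ for at least $2j$ indices. Replacing $f$ by $-f$ if necessary, we have $u_i(f)=-\pi_i$ for at least $j$ indices. Then $w:=\pi+u(f)$ has the required properties. □

**Theorem 3** *Let $2\le k<P$. Let $a_1,\dots,a_N\in Q$, $\pi\in\Delta_N$ and $r\in\mathbb R^N$, with $\langle r,\pi\rangle=0$. Then there is $w\in\Delta_N^k$ such that*
$$\langle r,w\rangle=0,\qquad\Big\|\sum_i(w_i-\pi_i)a_i\Big\|_\infty\lesssim\psi(k,P).$$

*Proof* Put $j:=P-k$ and $n:=P+2$.

Suppose first that $j+2\le\alpha n/18$. Apply Carathéodory's theorem to the points $(a_i,r_i)\in\mathbb R^{P+1}$. After repeating points with zero weight if needed, we may assume $N=n$. Let $B$ have the columns $(a_i,0,0)\in\mathbb R^n$. Lemma 3, with $j+2$ in place of $j$, gives $w\in\Delta_n^k$ with $\langle r,w\rangle=0$ and error $O(\sqrt j/P)$. The claim follows from (4).

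Otherwise $3j>\alpha P/18$, so $\ln(P/k)\ge j/P>\alpha/54$. The vertices of the polytope $\{w\in\Delta_N:\langle r,w\rangle=0\}$ have at most two nonzero entries, and $\pi$ is in their convex hull. Apply (R3), with $h=\lfloor k/2\rfloor\ge k/3$, to their images under $w\mapsto\sum_iw_ia_i$. The average of the $h$ selected vertices belongs to $\Delta_N^k$ and is orthogonal to $r$. Its error is at most $2$ and is $O(\sqrt{\ln(6P/k)/k})$. The lower bound on $\ln(P/k)$ gives $\ln(6P/k)\lesssim\ln(P/k)$, which completes the proof. □

We can now determine the worst loss for constant cones.

**Theorem 4** *For all $1\le k\le P$,*
$$\sup_T\gamma_T(k,P)\ \asymp\ \gamma_{T_*}(k,P)\ \asymp\ \min\Big\{1,\sqrt{\tfrac{\ln(P/k)}{k}}\Big\},$$
*where the supremum runs over all ordering cones in $\mathbb R^P$.*

*Proof* For $k=P$, all three terms vanish by Proposition 1(ii). For $k<P$, the lower bound is Theorem 2. For $k=1$, the upper bound holds because $\gamma_T\le1$ and $\psi(1,P)\ge\sqrt{\ln2}$.

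Let $2\le k<P$, and let $c$ be the constant in Theorem 3. Let $(\bar x,\varphi)$ be a normalized solution of order $k$. Suppose that
$$\sum_\omega\pi(\omega)a_x(\omega)+\varepsilon Q\subseteq-T$$
for some $x\in\mathcal S_{\mathcal N}(\bar x)$ and some $\varepsilon>c\,\psi(k,P)$. By (1), Theorem 3 applies to $a_x$ and $r_x$. It gives a probability vector $w$, supported on a set $A$ with $|A|\le k$, such that
$$\sum_{\omega\in A}w_\omega\big(a_x(\omega)+r_x(\omega)\mathbf 1\big)=\sum_{\omega\in A}w_\omega a_x(\omega)\in-\operatorname{int}T .$$
Let $\theta:=\min_\omega\pi(\omega)$. The rescaling of $x$ by $(\theta w_\omega/\pi(\omega))$ violates (3). Hence the loss is at most $c\,\psi(k,P)$. □

**Corollary 1** *There is an absolute $\varepsilon_0>0$ with the following property. For $0<\varepsilon<\varepsilon_0$, the least $k$ such that $\gamma_T(k,P)\le\varepsilon$ for every ordering cone $T$ has order*
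$$\varepsilon^{-2}\ln(1+\varepsilon^2P).$$

*Proof* For $0<\eta<1$, the inequality $\psi(k,P)\le\eta$ is equivalent to $\eta^2P\le se^s$, where $s:=\eta^2k$. Since $e^s-1\le se^s\le e^{2s}-1$, it holds if $s\ge\ln(1+\eta^2P)$ and fails if $2s<\ln(1+\eta^2P)$. Apply Theorem 4, taking for $\eta$ suitable constant multiples of $\varepsilon$. □

**Remark 2** The problems of Theorem 2 have $\bar\rho=0$. The proof of Theorem 4 therefore shows that the order in Theorem 3 is optimal for all $2\le k<P$, already when $r=0$.

**Remark 3** The upper bound uses only the cone at $\bar x$. It remains valid for variable ordering structures if every group in (3) is tested against the full cone $\mathcal D(\mathcal C(\bar x))$. By Theorem 1, it fails if each group uses only the cones of its own scenarios.

**Remark 4** The choice in [15] of one multiplier for all criteria is essential to the upper bound. Take one first-stage variable $x_0\in[0,1]$, the operator $\varphi=-\mathbf 1$, the Pareto cone, and $P$ equally likely scenarios. The policy $\bar x=0$ has loss $1$. If criterion $p$ may have its own mean-zero multiplier $\rho_p(\omega_i)=1-P\delta_{pi}$, then the vector tested in scenario $\omega_i$ is $-Px_0e_i$. Thus $\bar x$ passes the test in every group of fewer than $P$ scenarios.

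## 6 Conclusions

The extensive form of [15] does not certify efficiency in expectation, even under the kernel condition. An exact certificate of the type (3) needs groups of $P$ scenarios in the worst case. With a variable ordering structure, smaller groups cannot guarantee any loss below the trivial one. With a constant cone they can, and Theorem 4 gives the sharp worst-case order. These limits apply to any decomposition method that accepts a policy on the strength of (3) alone. They do not apply to methods that also enforce a common scalarization across scenarios.

One case is not fully settled. For the Pareto cone, Theorems 2 and 4 match up to constants when $k/P$ is bounded away from $1$. When $P-k=o(P)$, they leave a gap of at most a factor $O(\ln P)$, and we do not know whether the Pareto cone is extremal in that range.

## References

1. Althöfer, I.: On sparse approximations to randomized strategies and convex combinations. Linear Algebra Appl. **199**, 339–355 (1994)
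2. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, pp. 1–58. Cambridge University Press (1997)
3. Birge, J.R.: The value of the stochastic solution in stochastic linear programs with fixed recourse. Math. Program. **24**, 314–325 (1982)
4. Dilworth, S.J., Howard, R., Roberts, J.W.: On the size of approximately convex sets in normed spaces. Studia Math. **140**, 213–241 (2000)
5. Figiel, T., Lindenstrauss, J., Milman, V.D.: The dimension of almost spherical sections of convex bodies. Acta Math. **139**, 53–94 (1977)
6. Goldman, S.M., Starr, R.M.: Pairwise, t-wise, and Pareto optimalities. Econometrica **50**, 593–606 (1982)
7. Graham, D.A., Jennergren, L.P., Peterson, D.W., Weintraub, E.R.: Trader-commodity parity theorems. J. Econ. Theory **12**, 443–454 (1976)
8. Ivanov, G., Kadets, V.: Optimality of no-dimensional bounds in Banach spaces. arXiv:2607.04093 (2026)
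9. Klein, P., Young, N.E.: On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. SIAM J. Comput. **44**, 1154–1172 (2015)
10. Lipton, R.J., Young, N.E.: Simple strategies for large zero-sum games with applications to complexity theory. In: Proc. 26th ACM STOC, pp. 734–740 (1994)
11. Litvak, A.E., Pajor, A., Rudelson, M., Tomczak-Jaegermann, N.: Smallest singular value of random matrices and geometry of random polytopes. Adv. Math. **195**, 491–523 (2005)
12. Madden, P.J.: Efficient sequences of non-monetary exchange. Rev. Econ. Stud. **42**, 581–596 (1975)
13. Maggioni, F., Pflug, G.C.: Bounds and approximations for multistage stochastic programs. SIAM J. Optim. **26**, 831–855 (2016)
14. Matoušek, J.: Lectures on Discrete Geometry. Springer (2002)
15. Molho, E., Scopelliti, D.: On the study of multistage stochastic vector quasi-variational problems. J. Glob. Optim. **86**, 931–952 (2023)
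16. Pinkus, A.: n-Widths in Approximation Theory. Springer (1985)
17. Reis, V., Rothvoss, T.: Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614 (2022)
18. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
19. Rockafellar, R.T., Sun, J.: Solving monotone stochastic variational inequalities and complementarity problems by progressive hedging. Math. Program. **174**, 453–471 (2019)
20. Rockafellar, R.T., Wets, R.J.-B.: Stochastic variational inequalities: single-stage to multistage. Math. Program. **165**, 331–360 (2017)
21. Sandıkçı, B., Kong, N., Schaefer, A.J.: A hierarchy of bounds for stochastic mixed-integer programs. Math. Program. **138**, 253–272 (2013)
22. Spencer, J.: Six standard deviations suffice. Trans. Am. Math. Soc. **289**, 679–706 (1985)
23. Tinarrage, R.: Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement. arXiv:2606.25854 (2026)
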